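# Polyhedrality of the Constraint Cone and the Compactness and Convergence of Efficient Sets in Vector Penalty Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the asymptotic analysis of Huang, Yang, and Teo for vector penalty methods can be improved, when the penalty exponent exceeds one and the constraint cone has interior points. For every nonpolyhedral cone in a finite-dimensional normed space, we construct a linear problem with three objectives, a Slater point, and a unique solution, none of whose penalty problems has a closed efficient set. This disproves a compactness assertion of those authors. In a Euclidean space, the assertion holds for all linear problems if and only if the cone is polyhedral or there are at most two objectives. In finite dimensions, we also find the exact condition for an arbitrary norm, and we show that each of four natural sharpenings of the convergence theorem holds for all linear problems if and only if the cone is polyhedral. The counterexamples extend to semi-infinite constraints and to cones in Hilbert spaces having a nonpolyhedral finite-dimensional section. Finally, for $C^\infty$ convex objectives and one linear inequality, there may be no convergent or continuous path of penalized solutions; with three objectives, the penalized efficient sets need not be $\sigma$-compact.

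**Key Words.** Cone constraints, efficient solutions, penalty methods, polyhedral cones, semidefinite programming.

## 1. Introduction and Preliminaries

Throughout, $Y$ is a real normed space, $K\subset Y$ is a closed convex cone with $\operatorname{int}K\ne\emptyset$, and $K^*$ is its dual cone. Vectors of $R^l$ are compared componentwise, and $e=(1,\dots,1)$. We write $d(y)$ for the distance from $y$ to $-K$. This function is sublinear and 1-Lipschitz, and

$$d(y-k)\le d(y),\qquad y\in Y,\ k\in K. \tag{1}$$

Fix $\gamma>1$. Following Huang, Yang, and Teo (Ref. 1), we study the problems

$$\text{(P)}\quad \min\ f(x),\quad \text{s.t. } x\in X,\ g(x)\in -K,$$

$$(\mathrm{PFP}_r)\quad \min\ p(x)=f(x)+r\,d^\gamma(g(x))\,e,\quad \text{s.t. } x\in X,$$

where $r>0$. The set $X\subset R^n$ is closed and convex. The components of $f:X\to R^l$ and the functions $\mu\circ g$, $\mu\in K^*$, are convex and lower semicontinuous. Problem (P) is assumed feasible.

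**Definition 1.1.** A point $x'$ dominates $x$ if its objective vector is less than or equal to, and different from, that of $x$. It dominates $x$ strictly if every component is smaller. A feasible point is efficient (weakly efficient) if no feasible point dominates it (strictly).

The sets of such points are denoted by $\mathrm E$, $\mathrm{WE}$ for (P) and by $\mathrm E_r$, $\mathrm{WE}_r$ for $(\mathrm{PFP}_r)$. A weight is a vector $\lambda\ge0$ with $\sum\lambda_i=1$. The weakly efficient set of a convex problem is closed and consists of the minimizers of the weighted sums. Minimizers for strictly positive weights are efficient (Ref. 2). For affine objectives on a polyhedron, all efficient solutions arise in this way (Ref. 3).

**Definition 1.2.** Problem (P) is linear if $X$ is a polyhedron and $f,g$ are affine. It is regular if:

- (R1) $\mathrm{WE}$ is nonempty and compact;
- (R2) $g(x)\in-\operatorname{int}K$ for some $x\in X$;
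- (R3) for some $r$, each component $p_i$ is bounded below on $X$.

**Definition 1.3.** A vector $w$ is a feasible direction of a convex set $Q$ at $y\in Q$ if $y+\theta w\in Q$ for some $\theta>0$. We call $Q$ directionally stable if each feasible direction at a point of $Q$ is feasible at all sufficiently near points of $Q$.

Polyhedra are directionally stable, since inactive constraints remain inactive nearby. Our linear counterexamples cover three situations.

- (N1) $Y$ is finite dimensional, with any norm, and $K$ is not polyhedral. This includes semidefinite and second-order cone constraints.
- (N2) $Y=C(T)$ with the maximum norm, $T$ is an infinite compact metric space, and $K$ is the cone of nonnegative functions. This is semi-infinite programming.
- (N3) $Y$ is a Hilbert space, and the section $K\cap Z$ is not polyhedral for some finite-dimensional subspace $Z$.

Condition (R1) was characterized by Deng (Ref. 4) and by Huang and Yang (Ref. 5). Building on this work, Theorems 3.1 and 3.2 of Ref. 1 give the following for a regular problem.

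- (a) For large $r$, $\mathrm{WE}_r$ is nonempty and compact, and $\mathrm E_r$ is nonempty and bounded.
- (b) If $r_k\to\infty$ and $x_k\in\mathrm{WE}_{r_k}$, then $\{x_k\}$ is bounded and its limit points lie in $\mathrm{WE}$.
- (c) For each $x^*\in\mathrm E$, there are $x_r\in\mathrm E_r$ with $f(x_r)\to f(x^*)$.

Theorem 3.2(ii) and Corollary 3.1(ii) of Ref. 1 assert also that $\mathrm E_r$ is compact, although the argument given there establishes only boundedness.

Arrow, Barankin, and Blackwell (Ref. 6) observed that the efficient set of a convex body in $R^3$ need not be closed. For convergence of efficient sets under convex perturbations, see Ref. 7. Characterizations of polyhedral cones by closedness properties go back to Mirkil (Ref. 8) and to Waksman and Epelman (Ref. 9). Tangent directions that are not feasible, which drive our constructions, were used by Pataki (Ref. 10) to explain failures of conic duality. Definition 1.3 is a variant of the locally nonconical convexity of Ref. 11. Ill-behaved central and Tikhonov paths for smooth scalar problems were constructed in Refs. 12–13.

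In this paper, we show that penalization itself destroys closedness, for every cone in (N1)–(N3) and even when (P) has just one solution. Section 2 proves this and characterizes, in finite dimensions, the cones and norms for which compactness survives. Section 3 does the same for four sharpenings of (a)–(c), and then shows that, for nonlinear data, the penalized solution sets can be prescribed almost at will.

## 2. Characterization of Compactness of the Penalized Efficient Sets

We record first the elementary reason why three objectives are needed.

**Proposition 2.1.** If $l\le2$, then $\mathrm E_r$ is closed for every $r>0$.

**Proof.** For $l=1$, we have $\mathrm E_r=\mathrm{WE}_r$. For $l=2$, let $a_i$ be the supremum of $p_i$ on $\mathrm E_r$. The closed set $\{x\in\mathrm{WE}_r:p(x)\le(a_1,a_2)\}$ contains $\mathrm E_r$. Suppose that one of its points $x$ is dominated by $x'$, say with $p_2(x')<p_2(x)$. The only weighted sum that $x$ can minimize is then $p_1$, so $x'$ also minimizes $p_1$. Hence, $x'$ dominates every point at which $p_2>p_2(x')$. This gives $a_2\le p_2(x')<p_2(x)$, a contradiction. □

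The next lemma is classical (Refs. 8–9). We include a proof for convenience.

**Lemma 2.1.** Let $Q$ be a closed convex cone in a finite-dimensional space. If $T_q=Q+Rq$ is closed for every $q\in Q$, then $Q$ is polyhedral.

**Proof.** We use induction on the dimension and assume $Q\ne\{0\}$. Let $0\ne q\in Q$. Since $T_q+Rq'=T_{q+q'}$ for $q'\in Q$, the induction hypothesis applies to $T_q/Rq$. Thus, $T_q$ is finitely generated. Its generators are feasible directions of $Q$ at $q$, so $Q$ and $T_q$ coincide near $q$.

Finitely many such neighborhoods cover the unit vectors of $Q$. Let $P$ be the intersection of the corresponding cones $T_q$. Then $Q\setminus\{0\}$ is open and closed in $P\setminus\{0\}$. Hence, $Q=P$ or $P$ is a line. In both cases, $Q$ is polyhedral. □

**Lemma 2.2.** Assume (N1), (N2), or (N3). There exist a finite-dimensional subspace $Z$ meeting $\operatorname{int}K$, a point $y_0\in Z$, and linear functionals $\mu,\nu$ on $Z$ such that:

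- (i) $\mu\le d$ on $Z$, $\mu(y_0)=d(y_0)=1$, and $\nu(y_0)=0$;
- (ii) $\nu(y)\le0$ whenever $y\in Z$ and $\mu(y)=d(y)$;
- (iii) no functional $\alpha\mu+\tau\nu$, with $\alpha\in R$ and $\tau>0$, is nonnegative on $K\cap Z$.

**Proof.** *Case (N1).* Take $Z=Y$. As $K^*$ is not polyhedral, Lemma 2.1 gives $\mu\in K^*$, $\|\mu\|=1$, and

$$\nu\in\operatorname{cl}(K^*+R\mu)\setminus(K^*+R\mu). \tag{2}$$

This implies (iii). It also implies $\nu(c)\le0$ for all $c\in-K$ with $\mu(c)=0$.

Let $y_0$ maximize $\nu$ on the compact set $G=\{h:\|h\|=\mu(h)=1\}$, and replace $\nu$ by $\nu-\nu(y_0)\mu$. Then (2) persists, $\nu\le0$ on $G$, and (i) holds.

To prove (ii), write $y=c+h$ with $c\in-K$ and $\|h\|=d(y)$. The equality $\mu(y)=d(y)$ forces $\mu(c)=0$ and $\mu(h)=\|h\|$. Therefore, $\nu(c)\le0$ and $\nu(h)\le0$.

*Case (N2).* Let $h\in C(T)$ be the distance to an accumulation point of $T$, and let $Z=\operatorname{span}\{1,h,h^2\}$. The dual cone of $K\cap Z$ has infinitely many extreme rays, spanned by $(1,t,t^2)$, $t\in h(T)$. Moreover, $d(y)=\max\{0,\max_Ty\}$, and a nearest point of $-K$ is obtained by subtracting this constant. Hence, on $Z$, $d$ is the distance to $-K\cap Z$, and the first case applies to $Z$.

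*Case (N3).* Choose a finite-dimensional $Z_0$, containing some $k^0\in\operatorname{int}K$, with $K\cap Z_0$ nonpolyhedral. By Lemma 2.1, the cone $T_0=(K\cap Z_0)^*+R\mu_0$ is not closed for some nonzero $\mu_0\in(K\cap Z_0)^*$. We use Krein's extension theorem: a linear functional on a subspace meeting $\operatorname{int}K$, nonnegative on the corresponding section of $K$, extends to an element of $K^*$. Identifying $Y^*$ with $Y$, we see that

$$\mathcal M=\{\eta\in K^*:\eta|_{Z_0}=\mu_0\}$$

is nonempty, closed, and convex. It is bounded because $\eta(k^0)$ is fixed.

We must choose the extension with care. Start with $Y_1=Z_0$. Given a separable closed subspace $Y_i$, take a countable $\mathcal M_i\subset\mathcal M$ whose orthogonal projection on $Y_i$ is dense in that of $\mathcal M$. Let $Y_{i+1}$ be the closed span of $Y_i\cup\mathcal M_i$. List $\bigcup\mathcal M_i$ as $\eta_1,\eta_2,\dots$, allowing repetitions, and put

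$$\mu=\sum_j2^{-j}\eta_j\in\mathcal M,\qquad Z=Z_0+R\mu\subset\operatorname{cl}\bigcup_iY_i.$$

Suppose that $w\in Z$ and that $\mu$ maximizes $\eta(w)$ over $\mathcal M$. Then $\eta_j(w)=\mu(w)$ for all $j$. By density and boundedness, $\eta(w)=\mu(w)$ for all $\eta\in\mathcal M$. Thus, $\mu|_Z$ is a relative interior point of $\mathcal M|_Z$.

Let $T_1=(K\cap Z)^*+R\mu|_Z$. By the extension theorem, restriction to $Z_0$ maps $T_1$ onto $T_0$. An element $\eta-\alpha\mu|_Z$ of $T_1$, with $\eta\in(K\cap Z)^*$, vanishes on $Z_0$ exactly when $\eta|_{Z_0}=\alpha\mu_0$. Evaluation at $k^0$ shows that either $\alpha=0$ and $\eta=0$, or $\alpha>0$ and $\eta/\alpha\in\mathcal M|_Z$. These elements therefore form the cone generated by $\mathcal M|_Z-\mu|_Z$, which is a subspace.

A linear image of a finite-dimensional closed convex cone is closed if the cone meets the kernel in a subspace (Ref. 14, Theorem 9.1). Hence, $T_1$ is not closed. Normalize $\|\mu\|=1$, put $y_0=\mu$, and take $\nu\in\operatorname{cl}T_1\setminus T_1$ with $\nu(y_0)=0$. The argument of the first case now applies: in the proof of (ii), $h$ is a multiple of $y_0$, so $c\in-K\cap Z$. □

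Fix these objects, and let $|\cdot|$ be the maximum norm in some basis of $Z$. Put

$$\varphi_r(y)=-\mu(y)+r\,d^\gamma(y),\qquad \varepsilon_r=(\gamma r)^{-1/(\gamma-1)}.$$

We use two observations repeatedly.

- (F1) The minimizers of $\varphi_r$ on $Z$ are the points with $\mu(y)=d(y)=\varepsilon_r$. Indeed, $\varphi_r\ge-d+rd^\gamma$, and $\varepsilon_ry_0$ is such a point.
- (F2) If $\eta$ is linear, $a\in Z$, and $-\eta(y)+rd^\gamma(y-a)$ has a local minimizer on $Z$, then $\eta\ge0$ on $K\cap Z$. This follows from (1) by moving in the directions $-k$, $k\in K\cap Z$.

**Proposition 2.2.** Assume (N1), (N2), or (N3). There is a regular linear problem with $l=3$ and $\mathrm{WE}=\mathrm E=\{0\}$ such that $\mathrm E_r$ is not closed for any $r>0$. The problem does not depend on $\gamma$.

**Proof.** Choose $k^0\in Z\cap\operatorname{int}K$ with $\mu(k^0)=1$. Put $\pi(y)=y-\mu(y)y_0$ and

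$$X=\{x=(y,z,s)\in Z\times R^2:\ |\pi(y)|\le z\le\mu(y),\ s\ge0\}.$$

There is $c\ge1$ such that $\mu(y)+|\nu(y)|\le c\mu(y)$ on $X$. Define $g(x)=y-sk^0$ and

$$f_1=-\mu(y)+(c+1)s,\qquad f_2=f_1-\nu(y),\qquad f_3=z+(c+1)s.$$

*Regularity.* The point $(0,0,1)$ gives (R2). Write $\delta=d(g(x))$. By Lemma 2.2(i), $\mu(y)\le\delta+s$. Hence, on $X$, $\|x\|$ is at most a constant multiple of $\delta+s$, and

$$p_i(x)\ge s-c\delta+r\delta^\gamma,\qquad i=1,2,3. \tag{3}$$

This gives (R3). At a nonzero feasible point, $\delta=0$ and $s>0$, so all $f_i$ are positive. Thus, $\mathrm{WE}=\mathrm E=\{0\}$.

*A family of efficient solutions.* Fix $r>0$, and let $0<\tau<1$. By (3), the minimizers on $X$ of

$$(1-\tau)p_1+\tau p_2=-(\mu+\tau\nu)(y)+(c+1)s+rd^\gamma(y-sk^0) \tag{4}$$

form a nonempty compact set, bounded uniformly in $\tau$. Let $x_\tau=(y_\tau,z_\tau,s_\tau)$ minimize $p_3$ on this set. Then $x_\tau\in\mathrm E_r$.

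The function (4) does not involve $z$. If $|\pi(y_\tau)|<\mu(y_\tau)$, then $y_\tau$ would be an unconstrained local minimizer of (4) for $s=s_\tau$. This is excluded by (F2) and Lemma 2.2(iii). Consequently,

$$z_\tau=\mu(y_\tau). \tag{5}$$

*A dominated limit.* Let $\bar x=(\bar y,\bar z,\bar s)$ be a limit point of $x_\tau$ as $\tau\downarrow0$. It minimizes $p_1=\varphi_r(y-sk^0)+cs$ on $X$. The point $\hat x=(\varepsilon_ry_0,0,0)\in X$ minimizes both terms. Therefore, (F1) and (5) give

$$\bar s=0,\qquad \bar z=\mu(\bar y)=d(\bar y)=\varepsilon_r.$$

It follows that

$$p(\bar x)-p(\hat x)=(0,\,-\nu(\bar y),\,\varepsilon_r).$$

By Lemma 2.2(ii), $\hat x$ dominates $\bar x$. Thus, $\bar x\in\operatorname{cl}\mathrm E_r\setminus\mathrm E_r$. □

The same mechanism gives a small semidefinite example with $X=R^n$.

**Example 2.1.** Let $Y$ be the space of symmetric $3\times3$ matrices with the Frobenius norm, let $K$ be the positive-semidefinite cone, and let $\gamma=2$. Consider

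$$\min_{x\in R^3}\ (x_1,x_2,x_3),\quad\text{s.t. }-g(x)=\begin{pmatrix}x_1&x_2&0\\x_2&x_3&0\\0&0&4x_2-x_1-x_3\end{pmatrix}\in K.$$

The point $(1,3/4,1)$ is strictly feasible. Every nonzero feasible point has three positive coordinates, so $\mathrm{WE}=\{0\}$. All hypotheses of Corollary 3.1 of Ref. 1 hold.

With $\varepsilon=1/(2r)$, the minimizers of $p_1$ are the points $(-\varepsilon,0,t)$, $0\le t\le\varepsilon$. Since this set is compact, the points $x_\tau\in\mathrm E_r$ chosen as above exist and stay bounded for small $\tau$. The functional $(1-\tau)x_1+\tau x_2$ takes negative values on positive-semidefinite $2\times2$ matrices. As in (F2), this forces $x_1+x_3\ge4x_2$ at $x_\tau$. Hence, $x_\tau\to(-\varepsilon,0,\varepsilon)$, which is dominated by $(-\varepsilon,0,0)$.

We can now state the characterization. Let $D=\{y\in Y:d(y)\le1\}$.

**Theorem 2.1.** Let $Y$ be finite dimensional. The following are equivalent:

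- (i) for every regular linear problem, $\mathrm E_r$ is compact for all large $r$;
- (ii) for every linear problem, $\mathrm E_r$ is closed for all $r>0$;
- (iii) $K$ is polyhedral and $D$ is directionally stable.

If the norm is strictly convex or polyhedral, then (iii) holds if and only if $K$ is polyhedral.

**Proof.** (ii)⇒(i). This follows from statement (a) of Section 1.

(iii)⇒(ii). Let $x_k\in\mathrm E_r$ and $x_k\to x$. Suppose that $x+u\in X$ dominates $x$. Since $x\in\mathrm{WE}_r$, some weighted sum is minimized on the whole segment $[x,x+u]$. Hence, $d^\gamma\circ g$ is affine there. As $\gamma>1$, this implies $d(g(x+u))=d(g(x))$. Thus, $f(x+u)-f(x)$ is nonpositive and nonzero.

Put $y=g(x)$, $y_k=g(x_k)$, and $w=g(x+u)-g(x)$. We claim that, for each large $k$,

$$d(y_k+\theta w)\le d(y_k)\quad\text{for all sufficiently small }\theta>0. \tag{6}$$

If $d(y)>0$, apply the directional stability of $D$ to $y_k/d(y_k)\to y/d(y)$. If $d(y)=0$, apply that of $-K$ to nearest points $c_k\in-K$ of $y_k$, which converge to $y$. This proves (6). Also, $u$ is a feasible direction of $X$ at $x_k$ for large $k$. Hence, some $x_k+\theta u$ dominates $x_k$, a contradiction.

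(i)⇒(iii). The cone is polyhedral by Proposition 2.2. Suppose that $y_k\to y$ in $D$ and that $w$ is a feasible direction at $y$, but at no $y_k$. Then $\dim Y\ge2$, $d(y_k)=d(y)=1$, and $d(y_k+\theta w)>1$ for $\theta>0$.

Let $\xi_j$ be the coordinates in a basis whose first vector is $w$. Let $g$ be the identity, and take the objectives $-M\xi_1$ and $\pm M\xi_j$, $j\ge2$. There is $c>0$, independent of $M>0$, with

$$\operatorname{dist}(v,R_+w)\le(c/M)\max_if_i(v),\qquad v\in Y.$$

Fix $M>c\gamma$, and consider first $X=Y$ and $r=1$. Suppose that $p(y_k+v)\le p(y_k)$, and put $\delta=d(y_k+v)$. Then $0\le\max_if_i(v)\le1-\delta^\gamma$, and

$$0\le1-\delta\le\operatorname{dist}(v,R_+w)\le(c\gamma/M)(1-\delta).$$

So $\delta=1$ and $v\in R_+w$, whence $v=0$. Thus, each $y_k$ is efficient, while $y$ is dominated by some $y+\theta w$.

Multiplication by $r^{-1/(\gamma-1)}$ carries this configuration to any parameter $r$. For large $r$, it lies in a fixed polytope $X$ having $0$ in its interior. The resulting problem is regular and violates (i).

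It remains to prove the last statement. Let $K$ be polyhedral. For a polyhedral norm, $D$ is a polyhedron. For a strictly convex norm, let $y_k\to y$ in $D$ and $y+w\in D$. If the segment $[y,y+w]$ contains a point with $d<1$, then $w$ is feasible at $y_k$ for large $k$, by continuity.

Otherwise, write $y=c+h$ and $y+w=c'+h'$, with $c,c'\in-K$ and $\|h\|=\|h'\|=1$. Since $d=1$ at the midpoint, strict convexity gives $h=h'$. So $w$ is a feasible direction of $-K$ at $c$. The nearest point map is continuous, and $-K$ is directionally stable. Hence, (6) holds for large $k$. □

**Corollary 2.1.** Let $Y$ be a Euclidean space, and fix $l$. The sets $\mathrm E_r$ are compact for large $r$, for every regular linear problem with $l$ objectives, if and only if $l\le2$ or $K$ is polyhedral.

**Proof.** Combine Propositions 2.1 and 2.2 with Theorem 2.1. For $l>3$, repeat an objective. □

**Remark 2.1.** The condition on $D$ is not redundant. Let $K=R^3_+$ and $\|y\|=(y_1^2+y_2^2)^{1/2}+|y_3|$, so that $d(y)=\|y^+\|$. The direction $(-1,0,1)$ is feasible for $D$ at $(1,0,0)$, but not at $(\cos t,\sin t,0)$ for small $t>0$. With this norm, compactness fails even for an ordinary multiobjective linear program.

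## 3. Applications to the Convergence of Penalty Methods

Consider the following sharpenings of statements (a)–(c).

- (S1) For every regular linear problem and $x^*\in\mathrm E$, there are $x_r\in\mathrm E_r$ with $x_r\to x^*$.
- (S2) For every regular linear problem and $x^*\in\mathrm{WE}$, there are $x_r\in\mathrm{WE}_r$ with $f(x_r)\to f(x^*)$.
- (S3) For every regular linear problem, all limit points of sequences $x_k\in\mathrm E_{r_k}$, $r_k\to\infty$, lie in $\mathrm E$.
- (S4) For every linear problem satisfying (R2) and (R3), with $\mathrm E$ nonempty and compact, $\mathrm E_r$ is bounded for large $r$.

For $l=1$, statements (S2)–(S4) reduce to (a)–(c). The numbers of objectives in the next result are therefore the least possible.

**Proposition 3.1.** Assume (N1), (N2), or (N3). Then (S1) fails with one objective, and each of (S2)–(S4) fails with two objectives.

**Proof.** Let $H=\{y\in Z:\nu(y)\ge\mu(y)\}$. We show first that

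$$\varphi_r\text{ has no minimizer on }H. \tag{7}$$

A minimizer $y$ would minimize $\varphi_r-\tau(\nu-\mu)$ on $Z$ for some multiplier $\tau\ge0$. By (F2) and Lemma 2.2(iii), $\tau=0$. Then (F1) and Lemma 2.2(ii) give $\nu(y)\le0<\varepsilon_r=\mu(y)$, contrary to $y\in H$.

In all four examples, $g=y$. Since $\nu-\mu$ is positive somewhere on $-K\cap Z$, the set $H$ contains arbitrarily small points of $-\operatorname{int}K$. This gives (R2) in each case.

(S1) Take $X=\{y\in H:|y|\le1\}$ and $f=-\mu$. The problem is regular and $0\in\mathrm E$. Let $S_r$ be the set of minimizers of $\varphi_r$ on $X$. By (7) and convexity,

$$|y|=1\quad\text{for all }y\in S_r. \tag{8}$$

As $\mathrm E_r=S_r$, the solution $0$ is not approximated.

(S2) By (8), the convex set $S_r$ lies in one facet of the cube $\{|y|\le1\}$. The same facet $\{b(y)=1\}$, with $b$ linear, occurs along a sequence $r_k\to\infty$. Keep $X$, and take $f=(-\mu,-b)$. Then $0\in\mathrm{WE}$.

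For $y'\in S_r$, the inequality $\varphi_r(y')\le0$ gives

$$rd^\gamma(y')\le d(y')\le r^{-1/(\gamma-1)}.$$

Hence, for large $k$, a point $y'\in S_{r_k}$ strictly dominates every $y\in X$ with $b(y)\le1/2$. Thus, $f_2<-1/2$ on $\mathrm{WE}_{r_k}$, whereas $f_2(0)=0$.

(S3) Take $X=\{(y,z):y\in H,\ |y|\le z\le1\}$ and $f=(-\mu(y),z)$. The problem is regular and $\mathrm E=\{0\}$. A point minimizing $p_2$ among the minimizers of $p_1$ lies in $\mathrm E_r$. By (8), it has $z=1$, and so do all limit points of such points.

(S4) In the last example, delete the bound $z\le1$. Then (R3) holds and $\mathrm E=\{0\}$. For $0<\tau<1$, the function $(1-\tau)p_1+\tau p_2$ has bounded level sets, and its minimizers lie in $\mathrm E_r$. A limit point of these as $\tau\downarrow0$ would contradict (7). So $\mathrm E_r$ is unbounded for every $r$. □

The converse rests on the sensitivity theorem of linear programming (Ref. 15, Theorem 10.5). For each matrix $A$, there is a constant $L$ with the following property. If $x$ minimizes a linear function on $\{Ax\le b\}$, and $\{Ax\le b'\}$ is nonempty, then the same function has a minimizer on the latter set within distance $L\|b-b'\|$ of $x$.

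**Proposition 3.2.** Let $Y$ be finite dimensional, $K$ polyhedral, and (P) linear. There is $C$ such that, for all $r>0$, each point of $\mathrm E_r$ is within $Cr^{-1/(\gamma-1)}$ of a point of $\mathrm E$, and conversely. The same holds for $\mathrm{WE}_r$ and $\mathrm{WE}$.

**Proof.** Let $X_h=\{x\in X:g(x)\in h-K\}$, and let $S(\lambda,h)$ be the set of minimizers of $\lambda\cdot f$ on $X_h$. The sets $X_h$ are polyhedra with a common matrix and right-hand sides affine in $h$. Below, $L$ and $L'$ are independent of $\lambda$, $h$, and $r$. We treat efficient solutions. For weakly efficient ones, allow zero components in $\lambda$.

Let $x\in\mathrm E_r$, and choose $h$ with $x\in X_h$ and $\|h\|=d(g(x))$. Since $d\circ g\le\|h\|$ on $X_h$, the point $x$ is efficient for $f$ on $X_h$. So $x\in S(\lambda,h)$ for a positive weight $\lambda$. There is $\bar x\in S(\lambda,0)\subset\mathrm E$ with $\|x-\bar x\|\le L\|h\|$. As $\bar x$ does not dominate $x$ strictly,

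$$r\|h\|^\gamma\le\max_i\,[f_i(\bar x)-f_i(x)]\le L'\|h\|.$$

This proves one estimate.

Conversely, let $\bar x\in\mathrm E$, say $\bar x\in S(\lambda,0)$ with $\lambda$ positive. The optimal value $\omega(h)$ of $\lambda\cdot f$ on $X_h$ is $L'$-Lipschitz on the closed set $\{h:X_h\ne\emptyset\}$. Hence, $\omega(h)+r\|h\|^\gamma$ has a minimizer $h_r$, and $r\|h_r\|^\gamma\le L'\|h_r\|$. We have

$$\inf_X\lambda\cdot p=\inf_h\,[\omega(h)+r\|h\|^\gamma].$$

Thus, every point of $S(\lambda,h_r)$ minimizes $\lambda\cdot p$ and lies in $\mathrm E_r$. One of these points is within $L\|h_r\|$ of $\bar x$. □

**Theorem 3.1.**

- (i) Let $Y$ be finite dimensional, with any norm. Each of (S1)–(S4) holds if and only if $K$ is polyhedral.
- (ii) Let $Y$ be a Hilbert space. Each of (S1), (S2) holds if and only if all finite-dimensional sections of $K$ are polyhedral.

**Proof.** After Propositions 3.1 and 3.2, only sufficiency in (ii) remains. The feasible set is then a polyhedron. So $x^*\in S(\lambda,0)$ for some weight, which can be taken positive if $x^*\in\mathrm E$.

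By (R2), the convex function $\omega$ is continuous at $0$. Let $-\zeta$ be the element of least norm in $\partial\omega(0)$. Then

$$\omega(h)\ge\omega(0)-\|\zeta\|\|h\|,\qquad \omega'(0;\zeta)=-\|\zeta\|^2.$$

The section of $K$ by the span of $\zeta$ and the range of $g$ is polyhedral. Thus, $t\mapsto\omega(t\zeta)$ is piecewise affine and equals $\omega(0)-t\|\zeta\|^2$ for small $t\ge0$.

For large $r$, the function $\omega(h)+r\|h\|^\gamma$ is therefore minimized at some $h_r=t_r\zeta$ with $t_r\to0$. The last part of the preceding proof, applied in this section, gives $x_r\in S(\lambda,h_r)$ that minimize $\lambda\cdot p$ and converge to $x^*$. □

**Remark 3.1.** In infinite-dimensional Hilbert spaces, we have not determined whether polyhedral sections suffice for (S3), (S4), or the compactness of $\mathrm E_r$.

For nonlinear data, even the cone $K=R_+$ gives no protection. For continuous data, the minimizers of the penalized weighted sums form a set-valued map with closed graph and convex values. We show that, up to auxiliary coordinates, every such map with compact graph and nonempty values occurs.

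Let $\Delta_m=\{t\in R^m_+:\sum t_i\le1\}$, a single point if $m=0$. Let $u_r\in(0,1)$ solve $u+\gamma ru^{\gamma-1}=1$. The map $r\mapsto u_r$ is a decreasing homeomorphism of $(0,\infty)$ onto $(0,1)$.

**Theorem 3.2.** Let $\Gamma\subset\Delta_m\times[0,1]\times R^N$ be compact, with all fibers $\Gamma(t,u)\subset R^N$ nonempty and convex. There is a regular problem in the variables $(t,u,z)\in R^{m+1+N}$, with $m+1$ convex $C^\infty$ objectives and the single constraint $u\le0$, such that

$$\mathrm E=\mathrm{WE}=\Gamma\cap\{u=0\},\qquad \mathrm E_r=\mathrm{WE}_r=\Gamma\cap\{u=u_r\},\quad r>0.$$

**Proof.** Write $w=(t,u)$, with the Euclidean norm. Given $(w_0,z_0)\notin\Gamma$, choose an affine function $\alpha(z)$ that is positive at $z_0$ and negative on the possibly empty fiber $\Gamma(w_0)$. On the compact set $\Gamma\cap\{\alpha\ge0\}$, the variable $w$ stays away from $w_0$. So, for large $M>0$,

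$$q(w,z)=\alpha(z)-M\|w-w_0\|^2$$

is nonpositive on $\Gamma$ and positive at $(w_0,z_0)$. Countably many of the open sets $\{q_j>0\}$ obtained in this way cover the complement of $\Gamma$. Let $M_j$ be the corresponding constants.

Let $\chi(s)=\int_0^s\exp(-1/\sigma)\,d\sigma$ for $s>0$, and $\chi(s)=0$ otherwise. This function is convex and $C^\infty$, with $0\le\chi'\le1$. Computing the Hessian shows that $\chi(q_j)+M_j\|w\|^2$ is convex.

Choose $c_j>0$ so small that $\sum c_jM_j\le1/2$ and that $\psi=\sum c_j\chi(q_j)$ converges with all derivatives on compact sets. Then $\psi\ge0$ vanishes exactly on $\Gamma$, and $\psi+\|w\|^2/2$ is convex. Define

$$f_{m+1}=\psi+\|w\|^2/2-u,\qquad f_i=f_{m+1}-t_i,\quad i=1,\dots,m.$$

For a weight $\lambda$, put $\lambda'=(\lambda_1,\dots,\lambda_m)\in\Delta_m$. Up to a constant,

$$\lambda\cdot f=\|t-\lambda'\|^2/2+(u-1)^2/2+\psi. \tag{9}$$

The minimizers of (9) subject to $u\le0$ are the points $(\lambda',0,z)\in\Gamma$. After adding $r(u^+)^\gamma$, the unconstrained minimizers are the points $(\lambda',u_r,z)\in\Gamma$. In either problem, the minimizers for a given $\lambda$ share one objective vector, so all are efficient. Conditions (R1)–(R3) are clear. □

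**Corollary 3.1.** Consider regular problems with convex $C^\infty$ objectives, polyhedral $X$, and one linear inequality constraint.

- (i) For every $l\ge1$, there is such a problem for which no selection $x_r\in\mathrm{WE}_r$ converges as $r\to\infty$, and none is continuous on any open interval.
- (ii) For every $l\ge3$ and every $G_\delta$ set $G\subset\Delta_{l-2}$, there is such a problem for which $\mathrm E$ is a simplex and, for all $r>0$,

$$\{t\in\Delta_{l-2}:(t,u_r,0)\in\mathrm E_r\}=G.$$

In particular, it can happen that no $\mathrm E_r$ is a countable union of compact sets.

**Proof.** (i) Let $\rho_1,\rho_2,\dots$ enumerate the rationals in $[0,1]$. Apply Theorem 3.2 with $m=l-1$ and

$$\Gamma(t,u)=\sum_j2^{-j}\sin\frac1{u-\rho_j},$$

where $\sin(1/0)$ stands for the interval $[-1,1]$. The fibers are convex, and the graph is compact by uniform convergence. As $u\to\rho_j$, the $j$th term oscillates, while the sum of the others converges. Hence, no selection has a limit at any $\rho_j$, including $0$.

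(ii) Let $m=l-2$, and write $\Delta_m\setminus G=\bigcup F_j$ with $F_j$ closed. The function $\beta=\sum2^{-j}1_{F_j}$ is upper semicontinuous and vanishes exactly on $G$. Apply Theorem 3.2 with

$$\Gamma(t,0)=[-1,0],\qquad \Gamma(t,u)=[-\beta(t),0]\quad(u>0).$$

Take $X=\{-1\le z\le0\}$, and add the objective $f_l=f_{m+1}+z$. From (9), we get

$$\mathrm{WE}=\Delta_m\times\{0\}\times[-1,0],\qquad \mathrm E=\Delta_m\times\{(0,-1)\},$$

and the problem is regular.

A point dominating $(t,u_r,0)$ minimizes the same weighted sum of $p_1,\dots,p_{m+1}$. The dominating points are therefore exactly $(t,u_r,z)$ with $-\beta(t)\le z<0$. So $(t,u_r,0)\in\mathrm E_r$ if and only if $t\in G$.

For the last statement, let $G$ consist of the points with irrational first coordinate. By Baire's theorem, this set is not $\sigma$-compact. □

**Remark 3.2.** The class $G_\delta$ in Corollary 3.1(ii) cannot be enlarged. If $f$ and $g$ are continuous, then $X\setminus\mathrm E_r$ is the union over $j\ge1$ of the closed sets

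$$\Big\{x\in X:\ \exists x'\in X,\ \|x'\|\le j,\ p(x')\le p(x),\ \sum_i[p_i(x)-p_i(x')]\ge1/j\Big\}.$$

Thus, for continuous data, the compactness assertion of Ref. 1 becomes correct when "compact" is replaced by "a bounded $G_\delta$ set".
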